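# A Short Proof of the General Representer Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argyriou and Dinuzzo (2014) showed that a large family of *representer theorems* is governed by one property of the regularization penalty, called *orthomonotonicity*. The harder half of their theorem is the necessity of this property, which they prove by following the regularized solutions as the regularization parameter tends to zero. In this paper we prove the whole theorem, under the original hypotheses, without that convergence analysis. When orthomonotonicity fails, a sublevel set of the error and a sublevel set of the penalty are disjoint within a suitable subspace. The ratio of the two levels is then a regularization parameter at which the representer theorem fails. The argument involves a *single* regularization problem and never selects a solution of it.

## 1. Introduction

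Many learning methods choose a model from a Hilbert space $\mathcal H$ by minimizing a functional of the form

$$J(w)=f(\langle w,w_1\rangle,\dots,\langle w,w_m\rangle)+\gamma\,\Omega(w). \tag{1}$$

The *error term* $f$ measures the fit to the data $w_1,\dots,w_m$, and the *penalty* $\Omega$ expresses a preference among models. A *representer theorem* places a minimizer in a subspace determined by the data. In the classical case, $\Omega$ is a nondecreasing function of the norm and the subspace is the span of the data (Kimeldorf & Wahba, 1970; Schölkopf et al., 2001).

The converse question, of which penalties allow such a representation, was studied by Argyriou et al. (2009), Dinuzzo & Schölkopf (2012) and Yu et al. (2013). Argyriou & Dinuzzo (2014, Theorem 3.1) then treated vector and matrix problems together, by attaching a subspace $S(w_i)$ to each data point. They proved that orthomonotonicity of $\Omega$ with respect to $S$ is sufficient for a representer theorem and, under mild assumptions, necessary. Later developments in other settings include a theory for Hilbert space-valued functions, based on different definitions (Diwale & Jones, 2018), and approximate representer theorems in Banach spaces (Schlegel, 2019).

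For interpolation constraints, necessity is almost immediate (Argyriou et al., 2009). The difficulty is to obtain it for a *prescribed* error term, which may be nonconvex and discontinuous. Argyriou et al. (2009), Dinuzzo & Schölkopf (2012) and Argyriou & Dinuzzo (2014) all do so by recovering interpolation as a limit of regularization. They select a minimizer for each value of the parameter, estimate these minimizers, prove convergence and pass to the limit. The last of these proofs is the simplest one we know of for the general theorem.

In this paper, we replace the limit by an elementary observation. Normalize the error and the penalty to have minimum zero. If every point of a subspace has error above $\varepsilon$ or penalty above $c$, then for $\gamma=\varepsilon/c$ the whole subspace is beaten by any point with zero error and penalty below $c$. One application of the Weierstrass theorem supplies the levels. We keep two ideas from the proofs just cited: the projection argument for sufficiency, and the use of test data that cannot tell a point from its orthogonal perturbations. The compactness fact we use is also standard. It is the reason a unique minimum on a compact set is "well separated" in the theory of M-estimation (van der Vaart, 1998, Chapter 5). Our contribution is to apply it before $\gamma$ is chosen, which makes the study of regularized solutions unnecessary.

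## 2. Mathematical Preliminaries

This section fixes the notation and recalls the subspace-valued maps of Argyriou & Dinuzzo (2014). We use their definitions, here and in Section 3, but none of their results.

### 2.1. Notational conventions

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal V(\mathcal H)$ is the collection of its linear subspaces and $\mathbb N_m=\{1,\dots,m\}$, with $m\ge1$. We write $\mathbf M_{d,n}$ for the real $d\times n$ matrices with the Frobenius inner product. The function $\mathbf 1_U$ equals $1$ on the set $U$ and $0$ elsewhere.

A function with values in $\mathbb R\cup\{+\infty\}$ is *lower semicontinuous* when its sublevel sets are closed. The Weierstrass theorem says that such a function attains its minimum on each nonempty compact set.

### 2.2. Regular Quasilinear Maps

**Definition 2.1.** *A map $S:\mathcal H\to\mathcal V(\mathcal H)$ is* $r$-regular quasilinear *if, for all $x,y\in\mathcal H$ and $\alpha,\beta\in\mathbb R$,*

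- $S(\alpha x+\beta y)\subseteq\alpha S(x)+\beta S(y)$ *(quasilinearity),*
- $\bigcup_{u\in S(x)}S(u)=S(x)$ *(idempotence),*
- $x\in S(x)$ *and* $\dim S(x)\le r$.

The map $S(x)=\operatorname{span}\{x\}$ corresponds to the classical representer theorem. The map $S(X)=\{XC:C\in\mathbf M_{n,n}\}$ on $\mathbf M_{d,n}$ corresponds to its multitask version.

## 3. Proof of the General Representer Theorem

We identify the functional (1) with the tuple $(f,\Omega,\gamma,w_1,\dots,w_m)$. The theorem relates the following two properties.

**Definition 3.1.** *The functional $J$ admits a* representer theorem *with respect to $S$ if some minimizer of $J$ over $\mathcal H$ lies in*

$$\mathcal L=\sum_{i=1}^m S(w_i).$$

*A family of functionals admits a representer theorem if each of its members does.*

**Definition 3.2.** *The penalty $\Omega$ is* orthomonotone *with respect to $S$ if $\Omega(x+y)\ge\Omega(x)$ whenever $x\in\mathcal H$ and $y\in S(x)^\perp$.*

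**Theorem 3.1** (Argyriou & Dinuzzo, 2014). *Let $S$ be an $r$-regular quasilinear map on $\mathcal H$. Given $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ and $\Omega:\mathcal H\to\mathbb R\cup\{+\infty\}$, put*

$$\mathcal F=\{(f,\Omega,\gamma,w_1,\dots,w_m):w_1,\dots,w_m\in\mathcal H,\ \gamma>0\}.$$

1. *If $\Omega$ is orthomonotone w.r.t. $S$, then every $J\in\mathcal F$ that has a minimizer admits a representer theorem w.r.t. $S$.*

2. *Suppose that*
   - *$f$ is lower semicontinuous, has a unique minimizer $\hat z\ne0$, and $\{z\in\mathbb R^m:f(z)\le f(\hat z)+\varepsilon\}$ is bounded for some $\varepsilon>0$,*
   - *$\Omega$ is lower semicontinuous and attains its minimum at $0$,*
   - *$r\le m$.*

   *Then a representer theorem for $\mathcal F$ w.r.t. $S$ implies that $\Omega$ is orthomonotone w.r.t. $S$.*

*Proof.* **Sufficiency.** Let $u$ be the orthogonal projection of any $w\in\mathcal H$ onto the finite dimensional space $\mathcal L$, and write $u=\sum_i u_i$ with $u_i\in S(w_i)$. Quasilinearity and idempotence give

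$$S(u)\subseteq\sum_{i=1}^m S(u_i)\subseteq\mathcal L. \tag{2}$$

Thus $w-u\in S(u)^\perp$, so $\Omega(u)\le\Omega(w)$. Since each $w_i$ lies in $\mathcal L$, the points $u$ and $w$ have the same error. Hence $J(u)\le J(w)$, and the projection of a minimizer is a minimizer.

**Necessity.** Suppose that $\Omega(x+y)<\Omega(x)$ for some $x$ and some $y$ orthogonal to $V=S(x)$. Since $0$ minimizes $\Omega$, we have $x\neq0$ and $\Omega(0)<+\infty$. Also $f(\hat z)<+\infty$, because the minimizer of $f$ is unique. Subtracting constants, we may assume that $f(\hat z)=\Omega(0)=0$, so that $f,\Omega\ge0$. Fix $c>0$ with

$$\Omega(x+y)<c<\Omega(x).$$

As $\dim V\le m$, there is an injective linear map $A:V\to\mathbb R^m$ with $Ax=\hat z$: send a basis of $V$ starting with $x$ into a basis of $\mathbb R^m$ starting with $\hat z$. Take as data the vectors $w_i\in V$ for which $Av=(\langle v,w_i\rangle)_{i\in\mathbb N_m}$. By idempotence, $\mathcal L\subseteq V$.

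Consider the set

$$K=\{v\in V:\ f(Av)\le\varepsilon,\ \ \Omega(v)\le c\}.$$

It is closed by lower semicontinuity, and bounded because $A$ is injective and $\{f\le\varepsilon\}$ is bounded. So it is compact. It omits $x$, the only zero of $f\circ A$. Hence, if $K$ is nonempty, $f\circ A$ has a positive minimum on $K$. By lowering $\varepsilon>0$ below that minimum, we may assume that $K$ is empty.

Set $\gamma=\varepsilon/c$. Every $v\in V$ now satisfies $f(Av)>\varepsilon$ or $\gamma\,\Omega(v)>\varepsilon$. On the other hand, $x+y$ has zero error, since $\langle x+y,w_i\rangle=\hat z_i$. Therefore

$$J(x+y)=\gamma\,\Omega(x+y)<\varepsilon<J(v),\qquad\forall v\in V. \tag{3}$$

This member $J$ of $\mathcal F$ has no minimizer in $V$, and so none in $\mathcal L$. □

### 3.1. Comparison with the Limiting Argument

The necessity proof of Argyriou & Dinuzzo (2014) starts from the same kind of data, obtained there by an explicit formula from an orthogonal basis. It then takes the following steps.

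1. Select a minimizer $w^\gamma\in S(x)$ for every $\gamma>0$.
2. Bound the penalty of $w^\gamma$ by $\Omega(x+y)$.
3. Bound the excess error of $w^\gamma$ by a multiple of $\gamma$.
4. For $\gamma_k\to0$, show that the measurements of $w^{\gamma_k}$ are bounded and that every convergent subsequence of them tends to $\hat z$.
5. Deduce weak, and then strong, convergence of $w^{\gamma_k}$ to $x$.
6. Pass to the limit inferior in the bound of step 2.

In the proof above, the compactness behind step 4 appears as the positive minimum on $K$, and inequality (3) finishes the argument. There is no family of minimizers to select or estimate, and no limit to identify. Lower semicontinuity of $\Omega$ serves only to make $K$ closed.

### 3.2. A Characterization by Optimal Values

The two parts of Theorem 3.1 are not exact converses, because the first one assumes that a minimizer exists. Our proof only compares values of $J$, so it also gives an equivalence with no existence assumption.

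**Corollary 3.1.** *Under the three assumptions listed in Part 2 of Theorem 3.1, $\Omega$ is orthomonotone w.r.t. $S$ if and only if*

$$\inf_{w\in\mathcal L}J(w)=\inf_{w\in\mathcal H}J(w),\qquad\forall J\in\mathcal F.$$

*Proof.* If $\Omega$ is orthomonotone, we showed that projection onto $\mathcal L$ never increases $J$. If it is not, the functional in (3) satisfies $\inf_{\mathcal H}J<\varepsilon\le\inf_{\mathcal L}J$. □

## 4. Examples of the Construction and Its Limits

The examples in this section play no part in the proof. The first one carries out the construction for a familiar penalty.

**Example 4.1** (The $\ell_1$ penalty). *Let $\mathcal H=\mathbb R^2$, $S(x)=\operatorname{span}\{x\}$, $\Omega=\|\cdot\|_1$, $m=1$ and $f(z)=(z-5)^2$. Then the representer theorem fails for $w_1=(2,1)$ and $\gamma=3/32$.*

Take $x=(2,1)$ and $y=(1/2,-1)$. Then $\Omega(x+y)=5/2$ and $\Omega(x)=3$, so we may choose $c=8/3$. If $tx$ has error $25(t-1)^2\le1/4$, its penalty is at least $27/10>c$. Thus $K$ is empty for $\varepsilon=1/4$, which gives $\gamma=3/32$. Inequality (3) reads $15/64<1/4<J(tx)$ for all $t$.

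Boundedness of $K$ came from two hypotheses: $r\le m$, which allows $A$ to be injective, and the bounded sublevel set of $f$. The next two examples show that the theorem needs both. In each, $\hat z$ is any nonzero vector, and $\Omega$ is lower semicontinuous because the sets that define it are open.

**Example 4.2** (Too few data). *Let $\mathcal H=\mathbf M_{2,m+1}$, $S(X)=\{XD:D\text{ diagonal}\}$ and $f(z)=\|z-\hat z\|^2$. Let $\Omega=\mathbf 1_U$, where $U$ consists of the matrices whose columns all have norm in $(0,1)$. Then $r=m+1$, all other assumptions of Part 2 hold and $\mathcal F$ admits a representer theorem, but $\Omega$ is not orthomonotone.*

Orthomonotonicity fails when every column of $X$ is $(1/2,0)^\top$ and every column of $Y$ is $(0,1)^\top$. Now take any data $W_1,\dots,W_m$ and a least squares solution $W$ in their span. If $W\notin U$, it minimizes both terms of $J$. If $W\in U$, then $S(W)$ has dimension $m+1$, so it contains some $Z\ne0$ orthogonal to all the data. By (2), $Z\in\mathcal L$. Since $U$ is bounded, the matrix $W+tZ\in\mathcal L$ minimizes both terms for large $t$.

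**Example 4.3** (An error term that vanishes at infinity). *Let $\mathcal H=\mathbb R^2$, $r=m=2$, $S(x)=\{Dx:D\text{ diagonal}\}$ and*

$$f(z)=\|z-\hat z\|^2e^{-\|z\|^2},\qquad \Omega(w)=\frac{\|w\|}{1+\|w\|}+\mathbf 1_B(w)+\mathbf 1_{B'}(w),$$

*where $B=(1,2)\times\mathbb R$ and $B'=(1,2)\times(-1,1)$. Then all assumptions of Part 2 hold except the bounded sublevel set, and $\mathcal F$ admits a representer theorem, but $\Omega$ is not orthomonotone.*

Orthomonotonicity fails because $\Omega(3/2,1)<2<\Omega(3/2,0)$. If both data points vanish, then $0$ minimizes $J$. Otherwise, let $d$ be a nonzero data point. For large $\lambda$, the point $\lambda d$ lies outside $B$, has penalty $1-(1+\lambda\|d\|)^{-1}$ and has exponentially small error. So we can fix $\lambda$ with $J(\lambda d)<\gamma$. The set $\{J\le J(\lambda d)\}$ is then compact and disjoint from $B$, so $J$ has a minimizer outside $B$. Projecting it onto the coordinate subspace $\mathcal L$ preserves its error, does not increase its norm and keeps it outside $B$. The projection is therefore a minimizer too.

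## 5. Conclusion

We have given a self-contained proof of the theorem of Argyriou and Dinuzzo in its full generality. Sufficiency rests on one orthogonal projection and necessity on one compact set. A violation of orthomonotonicity yields data and a regularization parameter for which a single point outperforms the entire representing subspace.

The separation of the two sublevel sets does not itself use the inner product. It may therefore also shorten the reductions from regularization to interpolation that are used in Banach spaces, a question we leave open.
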